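# Learning Individual Loads from Total Loads in Unknown Monotone Resource Allocation Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a manager that prices $K$ resources for $N$ players in an unknown strongly monotone game. The players run stochastic gradient ascent, they all face the same prices, and the manager observes only the total load on each resource. This feedback is known to suffice for load balancing, and it is regarded as private. We determine how accurately it reveals the individual loads at the Nash equilibrium (NE), as one unlabeled list per resource. We assume bounded Lipschitz gradients, action sets that allow any reduction in consumption, and common step sizes that the manager knows. If prices may reach a cap $\bar\alpha$ that is large compared to the gradient bounds, then a non-adaptive price schedule recovers these lists with a root mean square error of $O(1/\bar\alpha^2)$. The constant depends on neither $N$ nor $K$. For $N\ge4$ and small enough step sizes, we prove that no adaptive manager does better in the worst case, even with unlimited time. Under the same conditions and for fixed $K$, the optimal error for the worst entry is $\Theta(\min\{1/\bar\alpha,\sqrt N/\bar\alpha^2\})$. Hence, in mean square, the players are protected by the price cap and not by their number.

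## 1. Introduction

Prices are a convenient way to control a large network of selfish users. In the electricity grid, for example, a utility company can post a price for every hour and watch the total consumption. Bistritz & Bambos (2021) showed that this is enough to steer an unknown strongly monotone game to a NE that meets target loads. Part of the appeal is privacy, since the manager never sees a reward function or an individual action.

However, the manager also chooses the inputs of the system that it observes. We therefore ask: **how well can a manager that sees only total loads learn the individual loads?** One might expect that a player is well hidden in a sum of $N$ terms, especially when the manager cannot treat the players differently.

We show that this expectation fails. A sudden high price makes all players reduce their consumption at nearly the same speed. Each player stops when it reaches zero, and these stopping times can be read from the total load. They give the individual loads up to an error of $O(1/\bar\alpha)$, which comes from the unknown rewards. Comparing different price levels can cancel this error. The difficulty is that the stopping times are unlabeled, and the players change order from one level to the next. We prove that the error can still be reduced to $O(1/\bar\alpha^2)$, with no loss in $N$.

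We then prove that this rate is optimal. We construct two games with different individual loads, in which the difference vanishes during the time it takes any manager to push a player to zero.

Our results concern what the feedback allows a manager to do. We do not claim that the original load balancing algorithm reveals these loads when it is run as prescribed.

### 1.1. Related Work

Our model is that of Bistritz & Bambos (2021). Chandak et al. (2024) extended it to general linear constraints, and argued that aggregate feedback gives the players basic privacy. These works do not quantify this privacy. Formal guarantees for distributed resource allocation have been obtained by adding noise to the coordination signals (Hsu et al., 2016; Han et al., 2017).

Sums leak information if an attacker can choose the subsets that are summed (Dinur & Nissim, 2003) or knows the other terms (Ravi, 2026). In federated learning, a server can defeat aggregation by sending different models to different users (Pasquini et al., 2022). Our manager has none of these abilities.

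The closest idea is that of Fowl et al. (2022), who plant ReLU units with shifted thresholds in a shared model to extract individual records from an aggregated update. Our counting step is similar, with the players' projection in the role of the ReLU. Here the manager cannot design the nonlinearity, and the unknown game moves the players while they are being measured. This motion determines the optimal error.

Utilities can also be learned from individual responses to payments or recommendations (Zhang et al., 2025; Alanqary et al., 2026). Ensemble observability (Zeng et al., 2016) recovers a distribution of states from population outputs when the dynamics are known. We have neither individual responses nor known dynamics.

We borrow three tools. Canceling the first-order error is Richardson extrapolation. The projection onto the permutahedron is used for smooth sorting by Blondel et al. (2020). The lower bound uses the principle from realization theory that a change of state coordinates cannot be seen in input-output data (Sussmann, 1977).

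### 1.2. Notation

Let $D=NK$. We index the coordinates of $v\in\mathbb R^D$ by $i=(n,k)$. The norm $\|\cdot\|$ is Euclidean, $\Pi$ is the Euclidean projection, $\mathbf 1$ is the all-ones vector and $v^+$ is the positive part of $v$. The vector $v^\downarrow$ is obtained by sorting the $N$ entries of each resource in decreasing order. Sorting is non-expansive in both $\|\cdot\|$ and $\|\cdot\|_\infty$.

## 2. Problem Formulation

Player $n$ chooses $x_n\in\mathcal X_n$, where $x_n^k$ is its load on resource $k$. Given prices $\alpha\in\mathbb R_+^K$, its utility is $r_n(x)-\langle\alpha,x_n\rangle$. Let $\mathcal X=\prod_n\mathcal X_n$ and $F=(\nabla_{x_1}r_1,\ldots,\nabla_{x_N}r_N)$.

**Definition 1.** Let $G>0$ and $0<\lambda\le\Lambda$. A game belongs to $\mathcal G(G,\Lambda,\lambda)$ if:

1. Each $\mathcal X_n\subseteq[0,1]^K$ is nonempty, convex, compact and *down-closed*: if $x_n\in\mathcal X_n$ and $0\le x_n'\le x_n$, then $x_n'\in\mathcal X_n$.
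2. $F$ is $\Lambda$-Lipschitz, and $\|F(x)\|_\infty\le G$ on $\mathcal X$.
3. $\langle x-x',F(x)-F(x')\rangle\le-\lambda\|x-x'\|^2$ for all $x,x'\in\mathcal X$.

Boxes and budget sets are down-closed. For every $\alpha$, such a game has a unique NE $x^*(\alpha)$. It is a fixed point of $x\mapsto\Pi_{\mathcal X}(x+\eta(F(x)-\mathbf 1_N\otimes\alpha))$ for every $\eta>0$ (Facchinei & Pang, 2007, Propositions 1.4.2 and 1.5.8, Theorem 2.3.3).

**Definition 2.** At turn $t$ the manager posts $\alpha_t\in[0,\bar\alpha]^K$, and the players update

$$x_{t+1}=\Pi_{\mathcal X}\big(x_t+\eta_t(g_t-\mathbf 1_N\otimes\alpha_t)\big).\tag{1}$$

Given the past and $\alpha_t$, the vector $g_t-F(x_t)$ has a mean of norm at most $\sqrt D\delta_t$ and a total variance of at most $D\sigma^2$. The sequences $\eta_t>0$ and $\delta_t$ are deterministic and tend to zero, and $\sum_t\eta_t=\infty$.

The manager observes $\sum_nx_{n,t}$ at every turn. It knows $N$, $K$, the step sizes and the bounds in Definitions 1 and 2. It does not know the rewards or the action sets.

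Fix a price $\alpha^\circ\in[0,\bar\alpha]^K$, such as the one that balances the loads, and let $a=x^*(\alpha^\circ)$. The manager wants to estimate $a^\downarrow$.

Labels cannot be recovered in general. If all action sets are $[0,1]^K$ and the rewards are additive over the resources, then permuting the players' roles on any one resource changes no total load.

## 3. Learning the Individual Loads

The *learning time* of a block of turns is the sum of its step sizes. Posting a price for learning time $\tau$ means posting it until this sum first reaches $\tau$.

---

**Algorithm 1: Load Reconstruction**

**Input:** $\alpha^\circ$, $\bar\alpha$, accuracy $\rho\in(0,1)$, failure probability $\beta\in(0,1)$.

**Initialization:** Let $Q=\lceil48D^3/\rho^2\rceil$, $\Delta=\bar\alpha/(2Q)$ and $h=\rho/(8Q\sqrt D)$. Let $A_c=\bar\alpha/2+c\Delta$ and $\mathcal S=\{0,h,2h,\ldots\}\cap[0,2)$. Let $\tau_0$ be as in (16).

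**For** each $c=0,\ldots,Q$, each $s\in\mathcal S$ and each $\nu\in\{1,\frac12\}$, run a *probe*:

1. Post $\alpha^\circ$ for learning time $\tau_0$.
2. Post $A_c\mathbf 1$ for learning time $s/A_c$, and then $\nu A_c\mathbf 1$ for learning time $h/A_c$.
3. Record the total loads $L_c(s,\nu)\in\mathbb R^K$.

**Count:** Let $\hat M_c^k(s)$ be the integer nearest to $\frac2h\big(L_c^k(s,\frac12)-L_c^k(s,1)\big)$. Let $\hat T_c\in\mathbb R^D$ have the entry $h\,|\{s\in\mathcal S:\hat M^k_c(s)\ge j\}|$ in position $(j,k)$.

**Output:**

$$\hat a_1=\hat T_Q,\qquad \hat a_2=\frac1Q\sum_{c=0}^{Q-1}\left(\frac{A_{c+1}\hat T_{c+1}-A_c\hat T_c}{\Delta}\right)^{\downarrow}.$$

---

Our first result shows that these two estimates are accurate in every game of the class.

**Theorem 1.** *Let $\bar\alpha\ge\max\{8G,4\Lambda\}$. There is a number $\Gamma$, bounded by a fixed polynomial in $N,K,\bar\alpha,\Lambda,1/\lambda,\sigma,1/\rho,1/\beta$, with the following property. Start Algorithm 1, from any action profile, at a turn from which on $\eta_t,\delta_t\le1/\Gamma$. Then it ends within learning time $\Gamma$. For every game in $\mathcal G(G,\Lambda,\lambda)$, with probability at least $1-\beta$,*

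$$\|\hat a_1-a^\downarrow\|_\infty\le\frac{2G}{\bar\alpha}+\rho,\qquad\|\hat a_2-a^\downarrow\|\le\frac{96\,G(G+\Lambda)\sqrt{NK}}{\bar\alpha^2}+\rho.\tag{2}$$

If $\eta_t=(t+1)^{-b}$ with $0<b<1$ and $\delta_t$ decays polynomially, then the number of turns is polynomial as well. If prices are not capped, as in Bistritz & Bambos (2021), then the error can be made arbitrarily small. Since the probing ends after finitely many turns, requiring the manager to balance the loads asymptotically does not rule it out.

Our second result applies to every manager, including adaptive and randomized ones that never stop.

**Theorem 2.** *Let $N\ge4$, $\bar\alpha\ge1$, $\alpha^\circ=\frac14\mathbf 1$, $x_0=0$, and $\eta_t\le1/(64\bar\alpha)$ for all $t$. Let*

$$m=\lfloor N/4\rfloor,\qquad J\in\{1,\ldots,m\},\qquad\ell=\frac1{1024\bar\alpha},\qquad\gamma=\frac18\min\left\{\ell,\ \ell^2\sqrt{m/J}\right\}.$$

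*There are two games in $\mathcal G(1,4,\frac12)$, with smooth rewards and $\mathcal X_n=[0,1]^K$, whose vectors $a^\downarrow$ differ by $\pm\gamma$ in $2JK$ entries, and for which the following hold.*

1. *There are gradient estimates with $\sigma=0$ and $\delta_t=\eta_t$ such that every manager observes the same total loads in both games, at every turn.*
2. *If $\sum_t\eta_t^2\le10^{-5}/D$, there are unbiased gradient estimates with $\sigma=1$ such that, for every manager, the laws of the entire history of prices and total loads in the two games are within $0.03$ in total variation.*

Together, the two theorems give the optimal error.

**Corollary 1.** *Consider $\mathcal G(1,4,\frac12)$ with $N\ge4$, $\bar\alpha\ge16$, $\alpha^\circ=\frac14\mathbf 1$, $\sigma=1$ and $\delta_t=0$. Let the step sizes satisfy the conditions of Theorem 2, part 2. Up to absolute constants, the smallest error that a manager can guarantee with probability $0.9$ is:*

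- *$1/\bar\alpha^2$ for the root mean square error $\|\hat a-a^\downarrow\|/\sqrt{NK}$;*
- *between $\min\{1/\bar\alpha,\sqrt N/\bar\alpha^2\}$ and $\min\{1/\bar\alpha,\sqrt{NK}/\bar\alpha^2\}$ for $\|\hat a-a^\downarrow\|_\infty$.*

The information comes from the transients. A manager that knows the total equilibrium load at every price in $\mathbb R_+^K$, and nothing else, has a worst-case error of at least an absolute constant. We prove this in Section 13.

## 4. Analysis

In this section we break the two proofs into lemmas. All proofs follow the references.

### 4.1. The Upper Bound

Assume that $\bar\alpha\ge\max\{8G,4\Lambda\}$. For $A\in[\bar\alpha/2,\bar\alpha]$ let $\varepsilon=1/A$, so $\varepsilon G\le\frac14$ and $\varepsilon\Lambda\le\frac12$. Let $\bar F=F\circ\Pi_{\mathcal X}$.

We measure time in a probe by $s=A\times(\text{learning time})$. The idealized response to the price $A\mathbf 1$ is $y^+$, where

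$$y'(s)=\varepsilon\bar F(y(s))-\mathbf 1,\qquad y(0)=a.\tag{3}$$

Every coordinate of $y$ decreases at a rate of at least $\frac34$, so $y_i$ reaches zero at a unique time $T_i(A)\le\frac43$. Since $\mathcal X$ is down-closed and lies in the nonnegative orthant,

$$\Pi_{\mathcal X}(v)=v^+\quad\text{for all }v\le a.\tag{4}$$

The first lemma shows that $AT(A)$ is nearly affine in $A$, with slope $a$.

**Lemma 1.** *Let $U(A)=AT(A)$ and $\kappa=32G(G+\Lambda)\sqrt D/\bar\alpha^2$. For all $A,A'\in[\bar\alpha/2,\bar\alpha]$,*

$$\|T(A)-a\|_\infty\le\frac{2G}{A},\qquad\|U(A')-U(A)-(A'-A)a\|\le\kappa|A'-A|.\tag{5}$$

For a probe $(c,s,\nu)$, let $y_{c,s,\nu}$ be the point reached by solving (3) with $A=A_c$ on $[0,s]$, and then $y'=\varepsilon\bar F(y)-\nu\mathbf 1$ on $[s,s+h]$. The next lemma shows that the players follow this idealization.

**Lemma 2.** *Suppose that $\eta_t\le\bar\eta\le\min\{\lambda/\Lambda^2,1/(4\Lambda)\}$ and $\delta_t\le\bar\delta$ during a probe. Then the profile at its end is $y_{c,s,\nu}^++e_1+e_2$, where*

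$$\|e_1\|\le50\bar\alpha\sqrt D\bar\eta,\qquad\mathbb E\|e_2\|^2\le D\left(e^{-\lambda\tau_0/2}+\frac{4\bar\delta^2}{\lambda^2}+\frac{2\sigma^2\bar\eta}{\lambda}\right).\tag{6}$$

The two values of $\nu$ cancel the unknown rewards to first order. The difference between their loads counts the players that have not yet reached zero.

**Lemma 3.** *If every recorded load is within $h/32$ of the corresponding total load of $y^+_{c,s,\nu}$, then $\|\hat T_c-T(A_c)^\downarrow\|_\infty\le h$ for all $c$.*

It remains to recover the slopes from sorted values. This is the main step. The curves $U_i$ can cross arbitrarily often, so we cannot match them between neighboring values of $A$. Instead, we show that all crossings together cost only a constant factor.

**Lemma 4.** *Let $a\in[0,1]^D$, and let $U_0,\ldots,U_Q\in\mathbb R^D$ satisfy $\|U_{c+1}-U_c-\Delta a\|\le\kappa\Delta$ for all $c$. Then*

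$$\left\|\frac1Q\sum_{c=0}^{Q-1}\left(\frac{U_{c+1}^\downarrow-U_c^\downarrow}{\Delta}\right)^{\downarrow}-a^\downarrow\right\|\le3\kappa+2\sqrt{\frac{(1+\kappa)ND}{Q}}.\tag{7}$$

### 4.2. The Lower Bound

Both games consist of $K$ independent copies of a game with one resource, so we omit the index $k$.

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\chi'\le2$ and $|\chi''|\le8$. It can be obtained by slightly compressing and mollifying $3u^2-2u^3$. Define

$$\upsilon(x)=\tfrac18\chi(2-8x),\qquad\psi(w)=\gamma\chi(1-w/\ell).$$

Choose disjoint groups of $m$ *low* players, $m$ *high* players and $2J$ *hidden* players. In the **first game**,

$$F_n(x)=\tfrac12-x_n+\upsilon(x_n)\ \text{ for low players},\qquad F_n(x)=\tfrac34-x_n\ \text{ for all others}.$$

Let $p$ and $q$ be the mean actions of the high and the low players, and let

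$$w=\tfrac14-p+q,\qquad\varphi=\psi(w)+\psi'(w)\big(\upsilon(q)-w\big).\tag{8}$$

In the **second game**, we add $\varphi$ to $F_n$ for $J$ of the hidden players and subtract it for the other $J$. In both games, $r_n$ is the integral of $F_n$ in $x_n$ from zero.

**Lemma 5.** *Both games belong to $\mathcal G(1,4,\frac12)$, and their vectors $a^\downarrow$ at $\alpha^\circ$ differ by $\pm\gamma$ in $2JK$ entries.*

The term $\varphi$ keeps the hidden players displaced by $\pm\psi(w)$, which cancels in the total load. This displacement could only be exposed near the boundary. The last lemma shows that it vanishes before any manager can get there.

**Lemma 6.** *Assume the conditions of Theorem 2, and let the high and low players use exact gradients. In both games and for every price sequence, all high players play $p_t$ and all low players play $q_t$, where*

$$0\le q_t\le p_t\le\tfrac34,\qquad0\le w_t\le\tfrac14,\qquad|q_{t+1}-q_t|\le\tfrac1{32}.$$

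*Moreover, $q_t\le\frac1{16}$ implies $w_t\ge\ell$.*

## 5. Conclusions

We quantified the privacy of total-load feedback in strongly monotone games with down-closed action sets and known common step sizes. For a large price cap and small step sizes, the unlabeled individual loads can be learned with a root mean square error of order $1/\bar\alpha^2$, and in the worst case no better. A large population does not change this rate. For fixed $K$, it improves the protection of the best hidden entry by a factor of order $\min\{\sqrt N,\bar\alpha\}$.

It remains open whether bounds on higher derivatives of the rewards give a faster rate. It is also open when constraints that couple the resources let the manager link the $K$ lists.

## 6. Proof of Lemma 1

Let $I_i(A)=\int_0^{T_i(A)}\bar F_i(y(s))\,ds$, so $|I_i(A)|\le2G$. Integrating (3) gives

$$T(A)=a+\varepsilon I(A),\qquad U(A)=Aa+I(A).\tag{9}$$

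This proves the first bound in (5).

Now let $\tilde y$ solve (3) with $\varepsilon'=1/A'$, and let $d=G\sqrt D|\varepsilon-\varepsilon'|$. For $s\le2$,

$$\|y(s)-\tilde y(s)\|\le ds+\varepsilon\Lambda\int_0^s\|y(u)-\tilde y(u)\|\,du.$$

Since $\varepsilon\Lambda s\le1$, Grönwall's inequality gives $\|y(s)-\tilde y(s)\|\le e\,d\,s$. Hence

$$\begin{aligned}\|I(A)-I(A')\|&\overset{(a)}{\le}G\|T(A)-T(A')\|+\int_0^2\|\bar F(y(s))-\bar F(\tilde y(s))\|\,ds\\&\overset{(b)}{\le}\varepsilon G\|I(A)-I(A')\|+2Gd+2e\Lambda d,\end{aligned}$$

where (a) separates the change in the endpoint from the change in the integrand and uses Minkowski's inequality, and (b) uses (9).

Since $\varepsilon G\le\frac14$, we obtain $\|I(A)-I(A')\|\le8(G+\Lambda)d$. The second bound in (5) follows from (9) and $|\varepsilon-\varepsilon'|\le4|A-A'|/\bar\alpha^2$. ∎

## 7. Proof of Lemma 2

Let $z_t$ follow (1) with exact gradients and the same prices, starting from $a$ at the beginning of the probe. Then $z_t=a$ throughout step 1.

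Let $u_t=x_t-z_t$ and $\mu_t=\lambda\eta_t/2$. Strong monotonicity and $\eta_t\le\lambda/\Lambda^2$ give

$$\|u_t+\eta_t(F(x_t)-F(z_t))\|\le\sqrt{1-\lambda\eta_t}\,\|u_t\|\le(1-\mu_t)\|u_t\|.$$

Conditioned on the past,

$$\begin{aligned}\mathbb E\|u_{t+1}\|^2&\overset{(a)}{\le}\big((1-\mu_t)\|u_t\|+\eta_t\sqrt D\bar\delta\big)^2+\eta_t^2D\sigma^2\\&\overset{(b)}{\le}(1-\mu_t)\|u_t\|^2+\mu_tD\left(\frac{4\bar\delta^2}{\lambda^2}+\frac{2\sigma^2\bar\eta}{\lambda}\right),\end{aligned}\tag{10}$$

where (a) uses Definition 2 and the non-expansiveness of the projection, and (b) uses the convexity of the square. Initially $\|u_t\|^2\le D$, and the probe has a learning time of at least $\tau_0$. Iterating (10) bounds $e_2$, which is the final value of $u_t$.

Next consider step 2, where $\alpha_t\ge\frac12A_c\mathbf 1\ge2G\mathbf 1$. Starting from $a$, define

$$v_{t+1}=v_t+\eta_t\big(\bar F(v_t)-\mathbf 1_N\otimes\alpha_t\big).$$

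All increments are negative, so (4) and induction give $z_t=v_t^+$.

The sequence $v_t$ is the Euler scheme, in learning time, for the equation that defines $y_{c,s,\nu}$. In each of its two phases, the vector field is $\Lambda$-Lipschitz and has a norm of at most $2\bar\alpha\sqrt D$. The total duration $\tau$ satisfies $\Lambda\tau\le\Lambda(3/A_c+2\bar\eta)\le2$. Hence the Euler error is at most $2e^2\bar\alpha\sqrt D\bar\eta$.

Each phase also exceeds its nominal length by less than $\bar\eta$, which moves the endpoint by at most $2e^2\bar\alpha\sqrt D\bar\eta$. Since $6e^2<50$, the bound on $e_1$ follows. ∎

## 8. Proof of Lemma 3

Fix $c$ and $k$, and let $M(s)=|\{n:T_{(n,k)}(A_c)>s\}|$. Write $y=y_{c,s,1}$ and $\tilde y=y_{c,s,1/2}$.

The two trajectories agree until time $s$, and all their coordinates decrease. After time $s$, each coordinate of their difference grows at a rate in $[\frac12-2\varepsilon G,\frac12+2\varepsilon G]\subseteq[0,1]$. Therefore $\tilde y\ge y$ and

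$$\tilde y-y=\frac h2\mathbf 1+\omega,\qquad\|\omega\|\le\varepsilon\Lambda\int_0^h\sqrt D\,u\,du\le\frac{\sqrt Dh^2}4.\tag{11}$$

Consider $\frac2h(\tilde y_i^+-y_i^+)$. It always lies in $[0,1+2|\omega_i|/h]$. It equals $0$ if $T_i(A_c)\le s$, and it equals $1+2\omega_i/h$ if $T_i(A_c)>s+h$.

By (11), the terms $2|\omega_i|/h$ of resource $k$ sum to at most $\sqrt{ND}\,h/2\le\frac14$. The errors in the two recorded loads contribute at most $\frac2h\cdot\frac{2h}{32}=\frac18$. Since $M$ takes integer values, rounding gives

$$M(s+h)\le\hat M_c^k(s)\le M(s).$$

Let $T$ be the $j$-th largest stopping time on resource $k$. Then $\hat M_c^k(s)\ge j$ if $s+h<T$, and $\hat M_c^k(s)<j$ if $s\ge T$. Since $T<2$, the number of $s\in\mathcal S$ with $\hat M_c^k(s)\ge j$ is within $1$ of $T/h$. ∎

## 9. Proof of Lemma 4

Let $\theta=(1+\kappa)\Delta$. Let $\mathcal P\subset\mathbb R^D$ be the product, over the resources, of the convex hull of all permutations of $(\theta,2\theta,\ldots,N\theta)$. Define

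$$Z_c=\Pi_{\mathcal P}(U_c),\qquad P_c=U_c-Z_c.$$

The point $Z_c$ maximizes $\langle P_c,\cdot\rangle$ over $\mathcal P$, so it is a convex combination of maximizing vertices. Let $i,i'$ belong to the same resource. If $P_{c,i}>P_{c,i'}$, then every maximizing vertex has a larger entry at $i$ than at $i'$, since otherwise a swap would improve it. Hence

$$P_{c,i}>P_{c,i'}\implies Z_{c,i}-Z_{c,i'}\ge\theta\implies U_{c,i}-U_{c,i'}>\theta.\tag{12}$$

This has two consequences. First, $P_c$ and $Z_c$ order no pair in strictly opposite ways. They can therefore be sorted by the same permutation, so

$$U_c^\downarrow=P_c^\downarrow+Z_c^\downarrow.\tag{13}$$

Second, $P_c$ and $P_{c+1}$ order no pair in strictly opposite ways. Otherwise, by (12), $U_i-U_{i'}$ would change by more than $2\theta$ in one step, while our assumption bounds this change by $(1+2\kappa)\Delta$. Hence some $\pi_c$, which permutes the entries within each resource, sorts both $P_c$ and $P_{c+1}$.

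Let $W_c=(Z_{c+1}-Z_c)/\Delta$. By (13),

$$\frac{U_{c+1}^\downarrow-U_c^\downarrow}{\Delta}=\pi_c\left(\frac{U_{c+1}-U_c}{\Delta}-W_c\right)+\frac{Z_{c+1}^\downarrow-Z_c^\downarrow}{\Delta}.$$

The right side is within $\kappa+2\|W_c\|$ of $\pi_ca$. Sorting once more gives

$$\left\|\left(\frac{U_{c+1}^\downarrow-U_c^\downarrow}{\Delta}\right)^\downarrow-a^\downarrow\right\|\le\kappa+2\|W_c\|.\tag{14}$$

Now we bound $\bar W=\frac1Q\sum_c\|W_c\|$. We have

$$\begin{aligned}\bar W^2\le\frac1Q\sum_c\|W_c\|^2&\overset{(a)}{\le}\frac1Q\sum_c\left\langle W_c,\frac{U_{c+1}-U_c}\Delta\right\rangle\\&\overset{(b)}{\le}\frac{\langle Z_Q-Z_0,a\rangle}{Q\Delta}+\kappa\bar W\overset{(c)}{\le}\frac{(1+\kappa)ND}Q+\kappa\bar W,\end{aligned}\tag{15}$$

where (a) is the firm non-expansiveness of the projection, (b) uses our assumption and telescopes the sum, and (c) uses $\|Z_Q-Z_0\|_\infty\le N\theta$ and $a\in[0,1]^D$.

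Hence $\bar W\le\kappa+\sqrt{(1+\kappa)ND/Q}$. Averaging (14) over $c$ proves (7). ∎

## 10. Proof of Lemma 5

In the first game, $F$ acts on each coordinate separately, with slopes in $[-3,-1]$ and $\|F\|_\infty\le\frac34$.

The functions $\psi'$ and $\psi''$ vanish outside $[0,\ell]$. On this interval, $|\psi'|\le2\gamma/\ell$, $|\psi''|\le8\gamma/\ell^2$ and $|\upsilon(q)-w|\le\frac18$. Hence $|\varphi|\le\gamma+\gamma/(4\ell)\le\frac14$, so $\|F\|_\infty\le1$ in the second game. Moreover,

$$|\partial_p\varphi|=|\psi''(w)(\upsilon(q)-w)|\le\frac\gamma{\ell^2},\qquad|\partial_q\varphi|\le\frac\gamma{\ell^2}+|\psi'(w)\upsilon'(q)|\le\frac{2\gamma}{\ell^2}.$$

Since $p$ and $q$ are means of $m$ actions, $\|\nabla_x\varphi\|\le\sqrt5\gamma/(\ell^2\sqrt m)$. The perturbation affects $2J$ coordinates of each resource, so its Lipschitz constant is at most

$$\sqrt{2J}\cdot\frac{\sqrt5\gamma}{\ell^2\sqrt m}\le\frac{\sqrt{10}}8<\frac12.$$

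Hence both games belong to $\mathcal G(1,4,\frac12)$.

At the price $\frac14$, the NE of the first game has the low players at $\frac14$ and all others at $\frac12$. There $w=0$ and $\varphi=\gamma$. In the NE of the second game, the hidden players therefore play $\frac12\pm\gamma$, and all other actions are unchanged. Since $\gamma<\frac14$, the sorted lists differ as claimed. ∎

## 11. Proof of Lemma 6

The high and low players are not affected by the other players, and all start at zero. Their updates before the projection are

$$p'=(1-\eta_t)p_t+\eta_t\big(\tfrac34-\alpha_t\big),\qquad q'=(1-\eta_t)q_t+\eta_t\big(\tfrac12+\upsilon(q_t)-\alpha_t\big).$$

By induction, $p'\le\frac34$ and

$$p'-q'=(1-\eta_t)(p_t-q_t)+\eta_t\big(\tfrac14-\upsilon(q_t)\big)\in\big[0,\tfrac14\big].$$

Thus the projection takes positive parts, which keeps the order and can only shrink the difference. This gives the stated ranges. It also gives

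$$w_{t+1}\ge(1-\eta_t)w_t+\eta_t\upsilon(q_t),$$

with equality if $q_{t+1}>0$. In addition, $|q_{t+1}-q_t|\le2\bar\alpha\eta_t\le\frac1{32}$.

Now suppose that $q_t\le\frac1{16}$. Let $t_0$ be the smallest index such that $q_s\le\frac18$ for all $t_0\le s\le t$. At these turns $\upsilon(q_s)=\frac18$, so

$$\tfrac18-w_{s+1}\le(1-\eta_s)\big(\tfrac18-w_s\big).$$

If $t_0=0$, then $w_0=\frac14$ implies $w_t\ge\frac18\ge\ell$.

Otherwise $q_{t_0}\ge\frac3{32}$, so $q$ fell by at least $\frac1{32}$ between turns $t_0$ and $t$. This requires $\sum_{s=t_0}^{t-1}\eta_s\ge1/(64\bar\alpha)$. Since $w_{t_0}\ge0$,

$$w_t\ge\tfrac18\left(1-e^{-1/(64\bar\alpha)}\right)\ge\frac1{1024\bar\alpha}=\ell.\qquad∎$$

## 12. Proof of Theorem 1

The algorithm runs $R=2(Q+1)|\mathcal S|$ probes. Define

$$r=\frac h{32\sqrt N},\qquad\zeta=\frac{\beta r^2}{12RD},\qquad\tau_0=\frac2\lambda\ln\frac1\zeta.\tag{16}$$

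Take $\bar\eta=\bar\delta=1/\Gamma$, where $\Gamma$ is large enough that Lemma 2 applies and

$$50\bar\alpha\sqrt D\bar\eta\le\frac r2,\qquad\frac{4\bar\delta^2}{\lambda^2}\le\zeta,\qquad\frac{2\sigma^2\bar\eta}\lambda\le\zeta,\qquad R\left(\tau_0+\frac2\lambda+3\bar\eta\right)\le\Gamma.$$

A polynomially bounded $\Gamma$ suffices. The last condition bounds the learning time, since $3/A_c\le2/\lambda$.

By Lemma 2, Markov's inequality and a union bound, the probability that $\|e_2\|>r/2$ in some probe is at most $R\cdot3D\zeta\cdot4/r^2=\beta$. Otherwise, every recorded load has an error of at most $\sqrt Nr=h/32$. Lemma 3 then gives

$$\|\hat T_c-T(A_c)^\downarrow\|_\infty\le h\quad\text{for all }c.\tag{17}$$

Since $A_Q=\bar\alpha$ and $h\le\rho$, the bound on $\hat a_1$ follows from (17) and Lemma 1.

Next let $U_c=U(A_c)$. By (17), replacing every $A_c\hat T_c$ with $U_c^\downarrow$ changes $\hat a_2$ by at most $2\bar\alpha h\sqrt D/\Delta=\rho/2$. Therefore

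$$\|\hat a_2-a^\downarrow\|\overset{(a)}{\le}\frac\rho2+3\kappa+2\sqrt{\frac{(1+\kappa)ND}Q}\overset{(b)}{\le}3\kappa+\rho,$$

where (a) uses Lemmas 1 and 4, and (b) uses $\kappa\le\frac32\sqrt D$ and $Q\ge48D^3/\rho^2$. Substituting the value of $\kappa$ gives (2). ∎

## 13. Proof of Theorem 2

We use the two games of Section 4.2, which have the required form by Lemma 5. All players except the hidden ones use exact gradients. The hidden coordinates receive noise $\xi_t$, which is zero in part 1 and i.i.d. standard Gaussian in part 2.

We first give the hidden players of the second game an additional bias $\pm b_t$, with the same sign as their term $\pm\varphi$. For each resource,

$$b_t=\frac{\psi(w_{t+1})-\psi(w_t)}{\eta_t}-\psi'(w_t)\big(\upsilon(q_t)-w_t\big).\tag{18}$$

This quantity is determined by the past and $\alpha_t$. Call a turn *idle* for this resource if $\psi(w_t)=\psi(w_{t+1})=0$.

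In an idle turn $\psi'(w_t)=0$, because $\psi\ge0$. Hence $\varphi=b_t=0$.

In any other turn, Lemma 6 gives $\max\{q_t,q_{t+1}\}>\frac1{16}$, so $p_{t+1}\ge q_{t+1}>\frac1{32}$. Then $w_{t+1}-w_t=\eta_t(\upsilon(q_t)-w_t)$, which is at most $\eta_t/4$ in absolute value. Taylor's theorem gives $|b_t|\le\gamma\eta_t/(4\ell^2)$.

The entire bias vector $\mathbf b_t$ therefore satisfies

$$\|\mathbf b_t\|^2\le2JK\cdot\frac mJ\cdot\frac{\eta_t^2}{1024}\le\frac{D\eta_t^2}{2048},\tag{19}$$

which is allowed when $\delta_t=\eta_t$.

Now run the first game. Let $\mathcal E$ be the event that every hidden coordinate satisfies $|x_{n,t}-p_t|<\frac1{64}$ for all $t$. Run the biased second game with the same noise and the same randomness for the manager, and denote its actions by $\tilde x_t$. We claim that on $\mathcal E$,

$$\tilde x_{n,t}=x_{n,t}\pm\psi(w_t)\ \text{ for hidden players},\qquad\tilde x_{n,t}=x_{n,t}\ \text{ for all others}.\tag{20}$$

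This holds at $t=0$, since $w_0=\frac14$. If it holds up to turn $t$, then the total loads have agreed so far, so the manager posts the same $\alpha_t$ in both games. In an idle turn, the updates in the two games are identical.

In any other turn, $x_{n,t+1}\in(\frac1{64},\frac{49}{64})$ on $\mathcal E$, so the projection of hidden player $n$ is inactive in the first game. Its update in the second game, before the projection, is

$$x_{n,t+1}\pm\big((1-\eta_t)\psi(w_t)+\eta_t\varphi+\eta_tb_t\big)\overset{(a)}{=}x_{n,t+1}\pm\psi(w_{t+1}),$$

where (a) uses (8) and (18). This point lies in $(0,1)$ since $\gamma<\frac1{64}$, so (20) holds at turn $t+1$. We conclude that on $\mathcal E$ the two histories of prices and total loads coincide.

In part 1, the hidden players of the first game play exactly $p_t$. Hence $\mathcal E$ always holds, which proves this part.

In part 2, let $S=\sum_t\eta_t^2$. For a hidden coordinate, non-expansiveness gives

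$$|x_{n,t+1}-p_{t+1}|\le|(1-\eta_t)(x_{n,t}-p_t)+\eta_t\xi_{n,t}|.$$

Hence $(x_{n,t}-p_t)^2+\sum_{s\ge t}\eta_s^2$ is a nonnegative supermartingale that starts at $S$. Ville's maximal inequality and a union bound give

$$\Pr(\mathcal E^c)\le2JK\cdot64^2S\le2048DS<0.021.$$

Finally, we remove the bias. Given the past, it only shifts the mean of a standard Gaussian vector. By the chain rule and (19), the Kullback–Leibler divergence between the biased and the unbiased runs of the second game is at most $DS/4096$. By Pinsker's inequality, their total variation distance is below $0.001$. Adding the two bounds proves part 2. ∎

**Equilibrium loads.** Apply part 1 with $\bar\alpha=1$, $J=m$ and a constant price in $[0,1]^K$. By (10), both runs converge to their NE, so the total equilibrium loads agree at this price. On a resource whose price exceeds $1$, both games have zero load, since $\|F\|_\infty\le1$. The resources are independent, so the total equilibrium loads agree on all of $\mathbb R_+^K$. Yet the root mean square distance between the two vectors $a^\downarrow$ is at least $\gamma/2$, which is now an absolute constant. This proves the claim at the end of Section 3.

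## 14. Proof of Corollary 1

The upper bounds follow from Theorem 1 with $\beta=0.1$ and a small enough $\rho$. For the entrywise error, the manager uses whichever of $\hat a_1$ and $\hat a_2$ has the better guarantee.

For the lower bounds, no estimate can be closer than half the distance between the two vectors $a^\downarrow$ to both of them. By part 2 of Theorem 2, in one of the two games the error is at least half this distance with probability at least $(1-0.03)/2>0.1$.

For $J=m$, the root mean square distance is $\gamma\sqrt{2m/N}\ge\ell^2/16$. For $J=1$, the entrywise distance is $\frac18\min\{\ell,\ell^2\sqrt m\}$. Since $\ell=1/(1024\bar\alpha)$ and $m\ge N/7$, the stated bounds follow. ∎
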